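# Block Size Thresholds for Finite Convergence of Conic Bounds on Standard Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inner and outer approximations of the completely positive cone give upper and lower bounds on the minimum of a quadratic form over the unit simplex. We fix the dimension and consider all hierarchies of approximations that are independent of the instance and use semidefinite blocks of order at most $k$. We construct such a hierarchy whose lower bounds converge finitely whenever the optimal set has dimension at most $k-2$. This threshold is best possible when the optimal set is a generic proper linear section of a face of the simplex. For such generic optimal sets beyond the threshold, the best attainable error with $N$ blocks is $e^{-\Theta(N)}$ if $k=1$ and the set is a point, and $N^{-\Theta(1)}$ otherwise. Upper bounds obey a corresponding law in terms of codimension. Hence, on almost every instance, second-order cone programming suffices for exact lower bounds, whereas exact upper bounds need blocks as large as the support of the optimal solution. For completely positive programs of order $n>k$ with $m<n(n+1)/2$ equality constraints and a Slater condition, generic finite convergence of lower bounds is attainable if and only if $k(k+1)/2>m$.

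**Key words:** Copositive cone, completely positive cone, standard quadratic optimization, finite convergence, extended formulations.

**AMS Subject Classifications:** 90C20, 90C22, 90C26.

## 1 Introduction

Let $\mathcal S$ be the space of real symmetric $n\times n$ matrices and let $\Delta_n$ be the unit simplex. The standard quadratic optimization problem asks, for $Q\in\mathcal S$, for the value

$$\text{(StQP)}\qquad \nu(Q):=\min_{x\in\Delta_n}x^TQx. \tag{1}$$

We write $\Omega(Q)$ for its optimal set. The problem is NP-hard, and by [10] it has the convex form

$$\nu(Q)=\min\{\langle Q,X\rangle:\ \langle E,X\rangle=1,\ X\in\mathcal C\}. \tag{2}$$

Here $E$ is the all-ones matrix and $\mathcal C=\operatorname{conv}\{xx^T:x\ge0\}$ is the completely positive cone. Its dual $\mathcal C^*$ is the copositive cone. A smaller or larger tractable cone in place of $\mathcal C$ gives an upper or a lower bound on $\nu(Q)$.

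Sağol and Yıldırım [26] determined when two polyhedral hierarchies of such bounds converge finitely. The upper bounds of [9, 31] do so exactly when $\Omega(Q)$ contains a rational point. The lower bounds of de Klerk and Pasechnik [15] do so only if $\Omega(Q)$ contains a vertex of $\Delta_n$. Sağol and Yıldırım concluded that the upper bounds seem better behaved, and suggested looking for tighter outer approximations. This raises the question of which limitations belong to these two hierarchies and which are shared by all hierarchies.

Finite convergence has mostly been studied for sum-of-squares hierarchies, whose semidefinite blocks grow with the level. It holds generically for Lasserre's hierarchy [23]. Parrilo's cones [24] exhaust $\mathcal C^*$ for $n\le5$ but not for $n\ge6$ [20, 27], and they contain important combinatorial classes of matrices [5, 27]. Hierarchies with blocks of bounded order appear in [1, 2, 18, 22], and methods based on simplicial partitions in [12, 29]. Their general guarantees concern asymptotic convergence or strictly positive forms. Obstructions to exactness of particular linear relaxations appear in [19]. Fawzi [16] and Averkov [4] proved that a semidefinite cone has no exact description by smaller blocks, and Song and Parrilo [28] bounded the size of approximate descriptions as the dimension grows.

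In this paper, we determine the best type of convergence attainable with blocks of order at most $k$. The case $k=1$ is linear programming, and $k=2$ is second-order cone programming. Auxiliary variables and arbitrary real coefficients are allowed.

Suppose that $\Omega(Q)=L\cap\Delta_n$, where $L$ is a subspace of a coordinate space $\mathbb R^I$ and contains a vector that is positive on $I$. Let $d\ge1$ be the dimension of $L$, and assume that its codimension $c$ in $\mathbb R^I$ is at least $1$. The best error with $N$ blocks is as follows.

| | zero for large $N$ | $e^{-\Theta(N)}$ | $N^{-\Theta(1)}$ |
|---|---|---|---|
| lower bounds | $k>d$ | $k=d=1$ | $k\le d$ and $d\ge2$ |
| upper bounds | $k>c$ | $k=c=1$ | $k\le c$ and $c\ge2$ |

More precisely, one pair of hierarchies converges at least this fast on every such instance, and its guarantees extend to arbitrary optimal sets. No hierarchy does better when $L$ lies outside a null set depending on that hierarchy (Theorems 5.1 and 6.2).

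Almost every instance has a unique optimal solution, so that $d=1$. If its support has at least three elements, the comparison in [26] is reversed: the best linear programming lower bounds converge exponentially, and the best upper bounds only polynomially.

We obtain two further results. We characterize the instances on which some rational polyhedral outer approximation is exact, and give one hierarchy that is exact on all of them (Theorem 6.1). For programs with $m$ equality constraints, under the assumptions stated in the abstract, we show that the threshold for generic finite convergence is $k(k+1)/2>m$ (Theorem 7.1).

Throughout, $n$ is fixed, and the levels and constants may depend on $Q$. We do not claim an efficient algorithm, and we do not determine the exponents hidden in the table.

Section 2 defines the hierarchies. Section 3 proves a piecewise decomposition of copositive matrices, and Section 4 proves the barrier behind the negative results. Upper bounds, lower bounds, and general programs are treated in Sections 5, 6, and 7. Section 8 concludes.

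### 1.1 Notation

We write $e$ for the all-ones vector, $e_i$ for a unit vector, and $\mathrm{Id}$ for the identity matrix. The cone of positive semidefinite matrices of order $k$ is $\mathcal S^k_+$. Unless indicated otherwise, norms are Euclidean or Frobenius. Index sets used as subscripts denote subvectors and submatrices.

The space $\mathbb R^I\subseteq\mathbb R^n$ consists of the vectors supported in $I$. The set $\mathbb G(d,I)$ consists of its $d$-dimensional subspaces that contain a vector positive on $I$. This is an open subset of a Grassmannian, and "almost every" refers to the invariant measure. A subspace or polyhedral cone is *rational* if it has rational generators. The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

## 2 Conic Approximation Hierarchies

### 2.1 Order and Size

A convex cone has *order $k$ and size $N$* if it can be written as

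$$\mathcal K=\{\pi(z):\ \Lambda_j(z)\succeq0,\ j=1,\dots,N'\},\qquad N'\le N, \tag{3}$$

where $z$ ranges over a finite-dimensional space, all maps are linear, and each $\Lambda_j(z)$ is a symmetric matrix of order at most $k$. Linear equations on $z$ are free. Linear images preserve order and size. Under sums and intersections, the order is preserved and the sizes add.

The next lemma is a form of the factorization theorem of [17].

**Lemma 2.1** *If $\mathcal K\subseteq\mathcal S$ has order $k$ and size $N$, then so does $\mathcal K^*$. Moreover, there are semialgebraic maps $A_j:\mathcal K\to\mathcal S^k_+$ and $B_j:\mathcal K^*\to\mathcal S^k_+$ such that $\langle X,Y\rangle=\sum_{j=1}^N\langle A_j(X),B_j(Y)\rangle$.*

**Proof.** Restrict $z$ in (3) to the span of the feasible set and take an interior point $z_0$ of that set. The range of $\Lambda_j(z_0)$ contains the range of every $\Lambda_j(z)$. After compressing each block to this range, $z_0$ is strictly feasible. By conic duality, $Y\in\mathcal K^*$ if and only if there are $B_j\succeq0$ with $\langle\pi(z),Y\rangle=\sum_j\langle\Lambda_j(z),B_j\rangle$ for all $z$. This describes $\mathcal K^*$ in the form (3). Semialgebraic choices of $z$ and $B_j$, padded with zeros, give the maps. □

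An *inner approximation* is a convex cone $\mathcal I\subseteq\mathcal C$, and an *outer approximation* is a convex cone $\mathcal O\supseteq\mathcal C$. Let $u(\mathcal I,Q)$ and $l(\mathcal O,Q)$ be the infima obtained by using these cones in (2). Slater's condition gives

$$l(\mathcal O,Q)=\max\{\lambda:\ Q-\lambda E\in\mathcal O^*\}, \tag{4}$$

where the maximum of the empty set is $-\infty$.

An inner or outer *hierarchy of order $k$* is a sequence of such approximations whose $N$th member has order $k$ and size $N$. It need not be nested. We write $u_N(Q)$ or $l_N(Q)$ for its bounds. Any sequence of approximations of order $k$ becomes a hierarchy if we repeat terms and begin with the trivial cone $\{0\}$ or $\mathcal S$.

Countably many hierarchies $(\mathcal K^j_N)_N$, $j=1,2,\dots$, of order $k$ can be *merged*. At size $N$, take the sum (inner case) or intersection (outer case) of the cones $\mathcal K^j_{\lfloor N/2^j\rfloor}$ with $2^j\le N$. On each instance, the merged hierarchy inherits finite, exponential, or polynomial convergence from any one constituent.

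The cones studied in [26] have order $1$, size $O(r^n)$, and error $O(1/r)$ at level $r$ [31]. We call them the *classical hierarchies*. Their error is $O(N^{-1/n})$ on every instance.

### 2.2 Inner Approximations

Let

$$\mathcal D_j:=\{Y\in\mathcal S^j_+:\ e^TYe\ge(j-1)\operatorname{tr}Y\}.$$

Sturm and Zhang [30] showed that if $Y\succeq0$ and $\langle G,Y\rangle\ge0$, then $Y$ is a sum of matrices $yy^T$ with $y^TGy\ge0$. Thus each $Y\in\mathcal D_j$ is a sum of matrices $yy^T$ with $e^Ty\ge\sqrt{j-1}\,\|y\|$. Such a vector is nonnegative, since any $j-1$ of its entries sum to at most $\sqrt{j-1}\,\|y\|$. Therefore

$$\mathcal I^k_r:=\sum_{j=1}^k\ \sum_{B\in\{0,\dots,r\}^{n\times j}}B\,\mathcal D_jB^T,\qquad r=1,2,\dots, \tag{5}$$

are nested inner approximations of order $k$.

### 2.3 Outer Approximations

Remove from the open positive orthant all hyperplanes $ax_i=bx_j$ with $i\ne j$ and $a,b\in\{1,\dots,r\}$. The closures of the remaining components are the *cells of level $r$*. They are rational polyhedral cones covering $\mathbb R^n_+$, and they have three properties.

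* **(C1)** Each cell of level $r+1$ lies in a cell of level $r$.
* **(C2)** For each nonempty index set $D$, the projection $x\mapsto x_D$ maps each cell into a cell of the same level in $\mathbb R^D_+$.
* **(C3)** The diameters of the sets $\sigma\cap\Delta_n$, for cells $\sigma$ of level $r$, tend to zero uniformly as $r\to\infty$.

The first two follow from the definition. For the third, one coordinate $x_j$ is largest throughout a cell, and each ratio $x_i/x_j$ varies there by at most $1/r$.

Define

$$\mathcal N(\sigma):=\{M\in\mathcal S:\ v^TMw\ge0\text{ for all }v,w\in\sigma\},\qquad \mathcal P^k_r:=\sum_{B\in\{-r,\dots,r\}^{n\times k}}B\,\mathcal S^k_+B^T.$$

The cone $\mathcal N(\sigma)$ is rational and polyhedral, and it contains all entrywise nonnegative matrices. Taking the intersection over the cells of level $r$, put

$$\mathcal K^k_r:=\bigcap_\sigma\big(\mathcal N(\sigma)+\mathcal P^k_r\big)\subseteq\mathcal C^*,\qquad \mathcal O^k_r:=(\mathcal K^k_r)^*. \tag{6}$$

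The cones $\mathcal O^k_r$ are nested outer approximations of order $k$. They are rational and polyhedral for $k=1$. Certifying copositivity cell by cell follows [12, 29]. Property (C2) is what will allow us to handle matrices with zeros.

## 3 Preliminaries

### 3.1 Zero Spaces and a Piecewise Decomposition

A *zero* of $M\in\mathcal C^*$ is a nonzero vector $u\ge0$ with $u^TMu=0$. If $I$ is its support, the optimality conditions give

$$Mu\ge0,\qquad (Mu)_I=0,\qquad M_{II}\succeq0. \tag{7}$$

We call $L(u):=\{x\in\mathbb R^I:M_{II}x_I=0\}$ a *zero space* of $M$. It depends only on $I$. Its nonzero nonnegative vectors are zeros of $M$, and they span it.

The *optimal subspaces* of $Q$ are the zero spaces of $M_Q:=Q-\nu(Q)E$. Their intersections with $\Delta_n$ are finitely many polytopes with union $\Omega(Q)$. Define

$$d(Q):=\max_{u\in\Omega(Q)}\dim L(u)=1+\dim\Omega(Q),\qquad c(Q):=\min_{u\in\Omega(Q)}\big(|\operatorname{supp}u|-\dim L(u)\big).$$

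If $\Omega(Q)=L\cap\Delta_n$ with $L\in\mathbb G(d,I)$, then $L$ is an optimal subspace, $d(Q)=d$, and $c(Q)\le|I|-d$. Every such $L$ occurs, for example when $Q$ is the orthogonal projector onto $L^\perp$.

The next proposition uses the Schur complement reduction familiar from copositivity tests [8]. Its essential feature is the control of the kernels.

**Proposition 3.1** *For every $M\in\mathcal C^*$ there is a level $r$ with the following property. For each cell $\sigma$ of level at least $r$, there is $P\succeq0$ such that $M-P\in\mathcal N(\sigma)$ and $\ker P$ is either $\{0\}$ or a zero space of $M$.*

**Proof.** We use induction on $n$. For each $u\in\Delta_n$, we find a neighborhood $U$ and a level $r_u$ such that the conclusion holds for cells of level at least $r_u$ with $\sigma\cap\Delta_n\subseteq U$. A finite subcover, its Lebesgue number, and (C3) then give the result.

If $u^TMu>0$, take $P=\varepsilon\,\mathrm{Id}$ with $\varepsilon>0$ small. Then $v^T(M-P)w>0$ for all $v,w$ near $u$.

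Now let $u$ be a zero with support $I$. Put

$$D:=\{j\notin I:(Mu)_j=0\},\qquad J:=\{j:(Mu)_j>0\}.$$

Terms involving an empty index set are omitted below, which also covers $n=1$.

If $x_J=0$ and $x_D\ge0$, then $u+\varepsilon x\ge0$ for small $\varepsilon>0$. The form takes the value $\varepsilon^2x^TMx$ at this point, so $x^TMx\ge0$. Apply this to $x=y+e_j$, with $j\in D$ and arbitrary $y\in L(u)$. It follows that the columns of $M_{ID}$ are orthogonal to $\ker M_{II}$, so $M_{ID}=M_{II}T$ for some matrix $T$. With $M':=M_{DD}-T^TM_{II}T$, we have

$$x^TMx=(x_I+Tx_D)^TM_{II}(x_I+Tx_D)+x_D^TM'x_D\qquad\text{if }x_J=0. \tag{8}$$

Choosing $x_I=-Tx_D$ shows that $M'$ is copositive. Its order is less than $n$. Let $r_u$ be the level given by induction for $M'$.

Let $\sigma$ have level at least $r_u$. By (C2), there is $P'\succeq0$ such that $v_D^T(M'-P')w_D\ge0$ for all $v,w\in\sigma$, and $\ker P'$ is $\{0\}$ or a zero space of $M'$. Define $P\succeq0$ by

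$$x^TPx=(x_I+Tx_D)^TM_{II}(x_I+Tx_D)+x_D^TP'x_D+\|x_J\|^2.$$

Then

$$x^T(M-P)x=x_D^T(M'-P')x_D+\sum_{j\in J}x_jh_j(x),$$

where $h_j(x):=2(Mx)_j-(M_{JJ}x_J)_j-x_j$. Since $h_j(u)=2(Mu)_j>0$, the set $U$ on which all $h_j$ are positive is a neighborhood of $u$. It does not depend on $\sigma$. If $\sigma\cap\Delta_n\subseteq U$, polarizing the last identity gives $M-P\in\mathcal N(\sigma)$.

It remains to identify

$$\ker P=\{x:\ x_J=0,\ x_D\in\ker P',\ x_I+Tx_D\in\ker M_{II}\}.$$

If $\ker P'=\{0\}$, this is $L(u)$. Otherwise $\ker P'$ is the zero space of a zero $u'$ of $M'$ with support $I'\subseteq D$. Define $\bar u$ by $\bar u_I=u_I-\varepsilon Tu'$, $\bar u_D=\varepsilon u'$, and $\bar u_J=0$. For small $\varepsilon>0$, (8) shows that $\bar u$ is a zero of $M$ with support $I\cup I'$. Both terms of (8) are positive semidefinite on $\mathbb R^{I\cup I'}$. Hence $L(\bar u)$ is their common zero set there, which is $\ker P$. □

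We recover a known type of error bound (see [21]).

**Corollary 3.1** *If all zeros of $M\in\mathcal C^*$ lie in a subspace $L$, then there is $\kappa>0$ such that $x^TMx\ge\kappa\operatorname{dist}(x,L)^2$ for all $x\ge0$.*

**Proof.** On each of finitely many cells, $x^TMx\ge x^TPx$ for some $P\succeq0$ with $\ker P\subseteq L$. □

### 3.2 Two Approximation Lemmas

**Lemma 3.1** *Let $W\subseteq\mathbb R^n$ be a rational subspace and let $V\subseteq W$ be a subspace of codimension less than $k$ in $W$. The vectors of $V$ that lie in rational subspaces of $W$ of dimension at most $k$ are dense in $V$.*

**Proof.** Part of a rational basis of $W$ spans a complement $F$ of $V$. For rational $a\in W$, the projection of $a$ onto $V$ along $F$ lies in the rational subspace $F+\mathbb Ra$. These projections are dense in $V$. □

The next lemma is the folding construction of Ben-Tal and Nemirovski [6], in the form for a parabola used in [7]. Let $\mathcal F_p$ be the cone generated by the matrices $(1,t)^T(1,t)$ with $t\in2^{-p}\mathbb Z\cap[-1,1]$. Let $\mathcal T_p\subseteq\mathcal S^2_+$ be the sum of $\mathcal F_p$ and its image under the exchange of the two coordinates.

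**Lemma 3.2** *For $p\ge1$, the cones $\mathcal F_p$ and $\mathcal T_p$ have order $1$ and size $O(p)$. For each $Y\in\mathcal S^2_+$ there is $Y'\in\mathcal T_p$ with $\|Y'-Y\|\le4^{-p}\operatorname{tr}Y$.*

**Proof.** Write matrices as $(y_0,y_1,y_2)=(Y_{11},Y_{12},Y_{22})$, and let $a_i=-1+2^{i-p}$. Let $\mathcal G_i$ be generated by the vectors $(1,t,t^2)$ with grid points $t\in[-1,a_i]$. The reflection $t\mapsto2a_i-t$ adds $2(a_i-t)(0,1,2a_i)$ to such a vector. Hence

$$\mathcal G_{i+1}=\{y+\lambda(0,1,2a_i):\ y\in\mathcal G_i,\ 0\le\lambda\le2(a_iy_0-y_1)\}.$$

The size bound follows because $\mathcal G_0$ has two generators and $\mathcal G_{p+1}=\mathcal F_p$.

For $|s|\le1$, interpolation between adjacent grid points gives $(1,s,s^2+\theta)\in\mathcal F_p$ with $0\le\theta\le4^{-p}$. Apply this to the rank-one terms of $Y$, exchanging coordinates when necessary. □

## 4 A Barrier for Cones of Small Order

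We show that a cone of order $k$ cannot closely approach semidefinite matrices vanishing on a generic subspace of dimension at least $k$. Exact statements of this kind follow from the Ramsey arguments of [4, 16]. To obtain rates for almost every subspace, we use an incidence estimate.

### 4.1 Functions of Low Rank on Points and Hyperplanes

For $v=(x,y)$ and $w=(\xi,\eta)$ in $\mathbb R^p\times\mathbb R$, put

$$\varphi(v,w):=y-x^T\xi-\eta.$$

Let $\mu_t$ be the measure $dx\,d\xi\,d\eta=dx\,dy\,d\xi$ on $\{\varphi=t\}$, and let $\mathbb B_R:=[-R,R]^{p+1}$. In this subsection $p\ge1$ and $R\ge1$, and constants depend only on $p$ and $R$.

The first lemma is the classical smoothing property of the Radon transform, which also underlies the incidence method of [14].

**Lemma 4.1** *If $f,g:\mathbb R^{p+1}\to[0,1]$ are Borel functions vanishing outside $\mathbb B_R$, then for $\delta>0$,*

$$\Big|\int f(v)g(w)\,d\mu_\delta-\int f(v)g(w)\,d\mu_0\Big|\le C\delta^{1/2}.$$

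**Proof.** First let $p=1$. Taking Fourier transforms in the last variable gives

$$\int fg\,d\mu_t=\int e^{2\pi i\lambda t}\Big(\iint e^{2\pi i\lambda x\xi}\,\hat f(x,\lambda)\overline{\hat g(\xi,\lambda)}\,dx\,d\xi\Big)d\lambda.$$

By Plancherel's theorem, the inner integral has modulus at most $|\lambda|^{-1/2}\|\hat f(\cdot,\lambda)\|_2\|\hat g(\cdot,\lambda)\|_2$. Also $|e^{2\pi i\lambda\delta}-1|\le(4\pi|\lambda|\delta)^{1/2}$. The Cauchy–Schwarz inequality now bounds the difference by $(4\pi\delta)^{1/2}\|f\|_2\|g\|_2$.

For $p>1$, fix $x_i$ and $\xi_i$ for $i\ge2$. Their contribution to $\varphi$ only translates $f$ in $y$. Apply the case $p=1$ and integrate. □

The *rank* of a function $F(v,w)$ is the dimension of the span of the functions $F(\cdot,w)$. The base case below reduces rank two to an equality test, much as in communication complexity (compare [13]).

**Lemma 4.2** *Let $F$ be a semialgebraic function of rank at most $p+1$ that vanishes outside $\mathbb B_R\times\mathbb B_R$. Suppose that $|F|\le1$ everywhere and $|F|\le\varepsilon$ on $\{\varphi=0\}$. If $\delta,\tau\in(0,1]$ and $\varepsilon\le\delta(4^{-p}\tau)^{p+2}$, then*

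$$\mu_\delta\{|F|\ge\tau\}\le C\delta^{4^{-p}}.$$

**Proof.** Let $S:=\{\varphi=\delta,\ |F|\ge\tau\}$ and $\omega:=\mu_\delta(S)$. We use induction on $p$.

*The case $p=1$.* Choose an Auerbach basis, in the supremum norm, of the span of the functions $F(\cdot,w)$. This gives $F(v,w)=a(v)^Tb(w)$ with semialgebraic maps $a,b$ into $[-1,1]^2$ that vanish outside $\mathbb B_R$.

Consider only those $v,w$ with $\|a(v)\|,\|b(w)\|\ge\tau/2$. All pairs in $S$ qualify. Let $\alpha(v)\in\mathbb R/\pi\mathbb Z$ be the direction of $a(v)$, and let $\beta(w)$ be the direction perpendicular to $b(w)$. Then

$$|F(v,w)|=\|a(v)\|\,\|b(w)\|\sin\operatorname{dist}(\alpha(v),\beta(w)).$$

The distance is therefore at least $\tau/2$ on $S$, and at most $2\pi\varepsilon/\tau^2$ on $\{\varphi=0\}$.

Cut the circle into $\lceil4\pi/\tau\rceil$ equal arcs, rotate them uniformly at random, and color them red or blue by independent fair coins. Let $f$ indicate the qualifying $v$ with $\alpha(v)$ red, and let $g$ indicate the qualifying $w$ with $\beta(w)$ blue.

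On $S$ the two directions lie in different arcs, so $\mathbb E[fg]=1/4$. On $\{\varphi=0\}$ they lie in different arcs with probability at most $C\varepsilon/\tau^3\le C\delta$. Taking expectations in Lemma 4.1 gives $\omega/4\le C\delta+C\delta^{1/2}$, as required.

*The case $p\ge2$.* We find a point $v^0$ such that many hyperplanes occurring in $S$ pass through it, and then eliminate one dimension.

Let $f$ indicate the semialgebraic set $A:=\{v:|F(v,w)|\ge\tau\text{ for some }w\}$. Let $g(w)$ be the Lebesgue measure of

$$\{x:\ ((x,x^T\xi+\eta+\delta),w)\in S\}.$$

Then $0\le g\le(2R)^p$ and $\int g=\omega$, and

$$\int fg\,d\mu_\delta\ge\int g^2\ge\omega^2/(2R)^{p+1}.$$

By Lemma 4.1, either $\omega^2\le C\delta^{1/2}$, and we are done, or $\int fg\,d\mu_0\ge\kappa\omega^2$. In the second case, some $v^0=(x^0,y^0)\in A$ satisfies

$$\int g(\xi,y^0-\xi^Tx^0)\,d\xi\ge\kappa\omega^2.$$

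In other words, the pairs $(v,w)\in S$ with $\varphi(v^0,w)=0$, parametrized by $(x,\xi)\in[-R,R]^{2p}$, form a set $T$ of measure at least $\kappa\omega^2$.

A slab around $x_p=x^0_p$ whose width is a sufficiently small multiple of $\omega^2$ contains at most half of $T$. Hence there is $t\in[-R,R]$ such that both $|t-x_p^0|$ and the measure of the slice $T_t:=T\cap\{x_p=t\}$ are at least $\kappa\omega^2$.

Given $v'=(x',y)$ and $w'=(\xi',\eta')$ in $\mathbb R^{p-1}\times\mathbb R$, let $v=(x',t,y)$. Let $w=(\xi',\xi_p,\eta)$ be the unique solution of

$$\varphi(v^0,w)=0,\qquad \eta+t\xi_p=\eta'.$$

Then $\varphi(v',w')=\varphi(v,w)$ and $d\xi'\,d\eta'=|t-x^0_p|\,d\xi$. Thus $T_t$ corresponds to a subset $S'$ of $\{\varphi(v',w')=\delta\}$ of measure at least $\kappa\omega^4$.

Choose $w^0$ with $|F(v^0,w^0)|\ge\tau$, and set

$$F'(v',w'):=\frac12\left(F(v,w)-\frac{F(v,w^0)F(v^0,w)}{F(v^0,w^0)}\right).$$

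This Schur complement has rank at most $p$, and it vanishes outside the product of the boxes of radius $R+R^2$. Since $\varphi(v^0,w)=0$, the subtracted term has modulus at most $\varepsilon/\tau\le\tau/2$. Consequently $|F'|\le1$ everywhere, $|F'|\le\varepsilon/\tau$ on $\{\varphi=0\}$, and $|F'|\ge\tau/4$ on $S'$. Finally,

$$\varepsilon/\tau\le\delta\big(4^{-(p-1)}\tau/4\big)^{p+1}.$$

The induction hypothesis gives $\kappa\omega^4\le C\delta^{4^{-(p-1)}}$. □

### 4.2 The Barrier

For a cone $\mathcal K$ of symmetric $s\times s$ matrices and a proper subspace $L\subset\mathbb R^s$, define

$$\operatorname{gap}(\mathcal K,L):=\inf\{\|X-P\|:\ X\in\mathcal K,\ P\succeq0,\ \operatorname{tr}P=1,\ L\subseteq\ker P\}.$$

Also define

$$\varepsilon_N(1):=5^{-N},\qquad \varepsilon_N(q):=N^{-2(q+2)4^q}\quad(q\ge2). \tag{9}$$

**Proposition 4.1** *Let $1\le k\le q<s$, and let $G\subseteq\mathbb R^s$ be open. For each $N$, let $\mathcal K_N$ be a cone of order $k$ and size $N$ such that $z^TXz\ge0$ for all $X\in\mathcal K_N$ and $z\in G$. Then, for almost every $q$-dimensional subspace $L$ that meets $G$, there is $\kappa>0$ such that*

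$$\operatorname{gap}(\mathcal K_N,L)\ge\kappa\,\varepsilon_N(q)\qquad\text{for all }N.$$

**Proof.** It suffices to prove, for almost every $L$, that $\operatorname{gap}(\mathcal K_N,L)\ge\varepsilon_N(q)$ for all large $N$. Indeed, applying this statement to eventually constant sequences shows that each individual gap is positive almost everywhere.

*Reduction to points and hyperplanes.* A matrix $P\succeq0$ of trace one has a diagonal entry of at least $1/s$. We may therefore fix $i$ and consider only matrices $P$ with $P_{ii}\ge1/s$. Then $e_i\notin L$.

The subspaces not containing $e_i$ are smoothly fibered by $L\mapsto W:=L+\mathbb Re_i$. The fiber over $W$ consists of its hyperplanes that do not contain $e_i$. By Fubini's theorem and a countable covering, it is enough to work in one fiber, near one hyperplane $L_0$ that meets $G$.

Let $p=q-1$. Choose a basis $z_0,f_1,\dots,f_p$ of $L_0$ with $z_0\in G$, and choose $\rho>0$ so that

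$$z(w):=z_0+\rho\Big(\sum_j\xi_jf_j+\eta e_i\Big)\in G\qquad\text{for }w=(\xi,\eta)\in\mathbb B_1.$$

For $v=(x,y)$, define a linear form $\ell_v$ on $W$ by $\ell_v(e_i)=1$, $\ell_v(f_j)=x_j$, and $\ell_v(z_0)=-\rho y$. The subspaces $L_v:=\ker\ell_v$ parametrize the fiber, and $\ell_v(z(w))=-\rho\varphi(v,w)$.

Put $\varepsilon=\varepsilon_N(q)$. Let $A_N$ consist of the $v$ with $\|v\|_1\le1/2$ for which there are $X\in\mathcal K_N$ and $P\succeq0$ satisfying

$$\operatorname{tr}P=1,\qquad P_{ii}\ge1/s,\qquad L_v\subseteq\ker P,\qquad\|X-P\|\le\varepsilon.$$

This set is semialgebraic. By the Borel–Cantelli lemma, it remains to show that the Lebesgue measures $|A_N|$ are summable.

Choose $X=X_v$ semialgebraically on $A_N$, and put $H(v,w):=z(w)^TX_vz(w)$. On $W$, the quadratic form of $P$ equals $P_{ii}\ell_v^2$. Hence, with constants independent of $N$,

$$\kappa\varphi^2-C\varepsilon\le H\le C\varphi^2+C\varepsilon\qquad\text{on }A_N\times\mathbb B_1. \tag{10}$$

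*The case $q=1$.* Here $k=1$ and $\varphi=y-\eta$. The polynomials $\eta\mapsto z(\eta)^TXz(\eta)$, $X\in\mathcal K_N$, have degree at most two and are nonnegative on $[-1,1]$. They form a pointed polyhedral cone. It has at most $2^N$ generators, because the cone of feasible variables in (3) has at most $2^N$ faces. Normalize each generator $g$ by $\int_{-1}^1g=1$.

For large $N$ and $y\in A_N$, (10) gives $\int_{-1}^1H(y,\eta)\,d\eta\ge\kappa$ and $H(y,y)\le C\varepsilon$. Thus some generator satisfies $g(y)\le C\varepsilon$.

If the set $\{g\le C\varepsilon\}\cap[-1,1]$ has measure $a>0$, it contains three points at mutual distances at least $a/3$. Lagrange interpolation gives $1/2\le\max_{[-1,1]}g\le C\varepsilon/a^2$. Therefore

$$|A_N|\le C2^N\sqrt\varepsilon=C(2/\sqrt5)^N.$$

*The case $q\ge2$.* We have $z(w)z(w)^T\in\mathcal K_N^*$. Apply Lemma 2.1 and take matrix square roots of the factors. This writes $H$ as a sum of $k^2N$ squares of semialgebraic functions $F$, each of rank at most $k\le p+1$. Extend them by zero outside $A_N\times\mathbb B_1$. By (10), after division by a constant they satisfy $|F|\le1$ everywhere and $|F|\le\sqrt\varepsilon$ on $\{\varphi=0\}$.

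Let $\delta=N^{-3\cdot4^p}$ and let $N$ be large. Then $\delta\le1/2$, and $\varepsilon$ is negligible compared with $\delta^2$. By (10), at each point of $(A_N\times\mathbb B_1)\cap\{\varphi=\delta\}$ some $F$ satisfies $|F|\ge\tau:=\kappa\delta/\sqrt N$. This set has $\mu_\delta$-measure $2^p|A_N|$, because $|y-x^T\xi-\delta|\le1$ whenever $v\in A_N$ and $\|\xi\|_\infty\le1$.

For large $N$,

$$\sqrt\varepsilon=N^{-4(p+3)4^p}\le\delta(4^{-p}\tau)^{p+2}.$$

Lemma 4.2 therefore gives $2^p|A_N|\le Ck^2N\delta^{4^{-p}}=O(N^{-2})$. □

## 5 Upper Bounds

The upper bounds are governed by codimension.

**Theorem 5.1** *Let $k\ge1$.*

*(i) There is an inner hierarchy of order $k$ with the following properties for every $Q$. The error $u_N(Q)-\nu(Q)$ is $O(N^{-1/n})$. It is $O(e^{-\kappa N})$ for some $\kappa>0$ if $c(Q)\le1$. It vanishes for large $N$ if $c(Q)<k$.*

*(ii) Consider any inner hierarchy of order $k$, and let $k\le c<|I|$. For almost every $L\in\mathbb G(|I|-c,I)$ and every $Q$ with $\Omega(Q)\subseteq L$, there is $\kappa>0$ such that*

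$$u_N(Q)-\nu(Q)\ge\kappa\,\varepsilon_N(c)^2\qquad\text{for all }N.$$

**Proof.** (i) Suppose that $c(Q)<k$. Take an optimal subspace $L(u)$ attaining $c(Q)$, and let $I=\operatorname{supp}u$. By Lemma 3.1, some $v\in L(u)$ that is positive on $I$ lies in a rational subspace $F\subseteq\mathbb R^I$ of dimension $j\le k$. This vector is a multiple of an optimal solution.

Choose $w_1,\dots,w_j$ with sum zero that span a complement of $\mathbb Rv$ in $F$. For small $\varepsilon>0$, the vectors $v+\varepsilon w_i$ are positive on $I$, form a basis of $F$, and have mean $v$. Perturb them to a rational basis of $F$, forming the columns of a matrix $B\ge0$. Then $v=By$ with $y$ close to $e/j$, so $y>0$ and $yy^T\in\mathcal D_j$. Clearing denominators shows that $vv^T\in\mathcal I^k_r$ for large $r$. Thus the bound from (5) is exact.

If $c(Q)=1$, the same argument gives such a vector $v$ in the cone of two vectors $b_1,b_2\in\mathbb N^n$ with support $I$, possibly equal. Let $B=(b_1+b_2,\ b_1-b_2)$ and $v_t:=B(1,t)^T$. Then $v_t\ge0$ for $|t|\le1$, and $v$ is a multiple of some $v_s$. By (7),

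$$v_t^TM_Qv_t=(t-s)^2(b_1-b_2)^TM_Q(b_1-b_2).$$

Since $e^Tv_t\ge2$, the inner approximation $B\mathcal F_pB^T$ has error $O(4^{-p})$. By Lemma 3.2, it has order $1$ and size $O(p)$.

Now merge the classical inner hierarchy, the hierarchy (5), and the countably many hierarchies $(B\mathcal F_pB^T)_p$ indexed by $b_1,b_2\in\mathbb N^n$.

(ii) Let $(\mathcal I_N)$ be the hierarchy, and put $\mathcal K_N:=\{X_{II}:X\in\mathcal I_N\}$. Suppose that $u_N(Q)-\nu(Q)<\varepsilon$. Then some $X\in\mathcal I_N$ has $\langle E,X\rangle=1$ and $\langle M_Q,X\rangle<\varepsilon$. Write it as a convex combination $X=\sum_j\lambda_jx_jx_j^T$ with $x_j\in\Delta_n$. By Corollary 3.1,

$$\sum_j\lambda_j\operatorname{dist}(x_j,L)^2\le C\varepsilon.$$

Let $\Pi$ be the orthogonal projector onto $L$. It follows that $\|X-\Pi X\Pi\|\le C\sqrt\varepsilon$. Since $\operatorname{tr}X\ge1/n$, normalizing the trace gives, for small $\varepsilon$,

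$$\operatorname{gap}(\mathcal K_N,L^\perp\cap\mathbb R^I)\le C\sqrt\varepsilon.$$

Orthogonal complementation preserves the invariant measure. Apply Proposition 4.1 with $q=c$ and $G=\mathbb R^I$. □

## 6 Lower Bounds

### 6.1 Finite Convergence

**Proposition 6.1** *Let $M\in\mathcal C^*$. Suppose that every zero space $L$ of $M$ contains a rational subspace $L_0$ with $\dim L-\dim L_0<k$. Then $M\in\mathcal K^k_r$ for large $r$.*

**Proof.** Fix a level as in Proposition 3.1. By (C1), it suffices to show that each of the finitely many matrices $P$ at that level lies in some $\mathcal P^k_r$.

Let $L=\ker P$, and take $L_0=\{0\}$ if $L=\{0\}$. Apply Lemma 3.1 to $L^\perp\subseteq L_0^\perp$. For a dense set of $v\in L^\perp$, it shows that $vv^T\in\bigcup_r\mathcal P^k_r$. The convex cone generated by these matrices is dense in the cone of positive semidefinite matrices with range in $L^\perp$. It therefore contains the relative interior of that cone, and in particular $P$. □

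Taking $L_0=\{0\}$ and using (4) gives the following.

**Corollary 6.1** *If $\dim\Omega(Q)\le k-2$, then $l(\mathcal O^k_r,Q)=\nu(Q)$ for large $r$. In particular, the second-order cone hierarchy $(\mathcal O^2_r)$ converges finitely on every instance with finitely many optimal solutions.*

**Remark 1** No strict complementarity is required. The corollary also extends to quadratic minimization over any polytope. Fix a triangulation, write the problem on each simplex in the form (1), and take the least of the resulting bounds. Proposition 6.1 applies on each simplex after subtracting the global minimum, provided the global optimal set has dimension at most $k-2$.

For $k=1$, the condition of Proposition 6.1 is necessary for every rational polyhedral relaxation.

**Theorem 6.1** *The following are equivalent.*

*(a) Some rational polyhedral outer approximation $\mathcal O$ satisfies $l(\mathcal O,Q)=\nu(Q)$.*

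*(b) Every optimal subspace of $Q$ is rational.*

*(c) $l(\mathcal O^1_r,Q)=\nu(Q)$ for large $r$.*

*These conditions hold for every rational $Q$.*

**Proof.** Under (a), (4) shows that $M_Q$ is a positive combination of rational copositive matrices $M_j$. A zero of $M_Q$ with support $I$ is a zero of each $M_j$, so $(M_j)_{II}\succeq0$. Hence $\ker(M_Q)_{II}=\bigcap_j\ker(M_j)_{II}$ is rational, which is (b). Proposition 6.1 shows that (b) implies (c), and (c) implies (a).

If $Q$ is rational, then so is $\nu(Q)$ by [26, Corollary 4.1]. Thus (b) holds. □

### 6.2 Optimal Convergence

**Theorem 6.2** *Let $k\ge1$.*

*(i) There is an outer hierarchy of order $k$ with the following properties for every $Q$. The error $\nu(Q)-l_N(Q)$ is $O(N^{-1/n})$. It is $O(e^{-\kappa N})$ for some $\kappa>0$ if $d(Q)=1$. It vanishes for large $N$ if $d(Q)<k$.*

*(ii) Consider any outer hierarchy of order $k$, and let $k\le d<|I|$. For almost every $L\in\mathbb G(d,I)$ and every $Q$ having $L$ as an optimal subspace, there is $\kappa>0$ such that*

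$$\nu(Q)-l_N(Q)\ge\kappa\,\varepsilon_N(d)\qquad\text{for all }N.$$

**Proof.** (i) Let $\mathcal K_{r,p}$ be obtained from $\mathcal K^2_r$ by replacing every block $\mathcal S^2_+$ by $\mathcal T_p$. For fixed $r$, its dual is an outer approximation of order $1$ and size $O(p)$.

If $d(Q)=1$, then $M_Q\in\mathcal K^2_r$ for some $r$. For each cell $\sigma$, fix a representation

$$M_Q=Z_\sigma+\sum_BBY_{\sigma,B}B^T,\qquad Z_\sigma\in\mathcal N(\sigma),\quad Y_{\sigma,B}\succeq0.$$

Replace each $Y_{\sigma,B}$ by its approximation from Lemma 3.2. This adds a matrix $H_\sigma$ of norm at most $C4^{-p}$ to the sum. The matrix $C4^{-p}E-H_\sigma$ is entrywise nonnegative, so it can be added to $Z_\sigma$. Therefore $M_Q+C4^{-p}E\in\mathcal K_{r,p}$, and the error is at most $C4^{-p}$.

Merge the classical outer hierarchy, the hierarchy $(\mathcal O^k_r)_r$, and the hierarchies $(\mathcal K_{r,p}^*)_p$ for $r=1,2,\dots$. Corollary 6.1 gives the remaining assertion.

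(ii) Let $(\mathcal O_N)$ be the hierarchy. By Lemma 2.1, the cone $\mathcal K_N:=\{X_{II}:X\in\mathcal O_N^*\}$ has order $k$ and size $N$. Its elements are copositive.

If the error $\varepsilon=\nu(Q)-l_N(Q)$ is finite, then $M_Q+\varepsilon E\in\mathcal O_N^*$ by (4). The matrix $(M_Q)_{II}$ is positive semidefinite with kernel $L$, and it is nonzero because $d<|I|$. Thus $\operatorname{gap}(\mathcal K_N,L)\le C\varepsilon$. Apply Proposition 4.1 with $q=d$ and with $G$ the open positive orthant of $\mathbb R^I$. □

Theorems 5.1 and 6.2 prove the table in Section 1.

### 6.3 Relations Between Upper and Lower Bounds

**Corollary 6.2** *Almost every $Q\in\mathcal S$ has a unique optimal solution. Let $s$ be the size of its support.*

*(i) The hierarchies of Theorems 5.1(i) and 6.2(i) give finite convergence of lower bounds if $k\ge2$, and of upper bounds if $k\ge s$. For $k=1$, the lower bounds converge at least exponentially.*

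*(ii) Fix any inner and outer hierarchies of order $k$. For almost every $Q$ there is $\kappa>0$ such that, for all $N$,*

$$u_N(Q)-\nu(Q)\ge\kappa\,\varepsilon_N(s-1)^2\quad\text{if }k<s,\qquad \nu(Q)-l_N(Q)\ge\kappa\,5^{-N}\quad\text{if }k=1<s.$$

**Proof.** The function $\nu$ is concave, and $uu^T$ is a supergradient at $Q$ for every $u\in\Omega(Q)$. The optimal solution is therefore unique wherever $\nu$ is differentiable, which is almost everywhere. In that case $d(Q)=1$ and $c(Q)=s-1$, proving (i).

For (ii), we must show that a null set of optimal solutions with support $I$ arises only from a null set of instances. Consider the pairs $(u,Q)$ such that $u\in\Delta_n$ has support $I$ and $Q_{II}u_I\in\mathbb Re_I$. They form a vector bundle whose base has dimension $s-1$ and whose fibers have codimension $s-1$ in $\mathcal S$. The bundle thus has the same dimension as $\mathcal S$, and the smooth map $(u,Q)\mapsto Q$ takes null sets to null sets. Now use Theorems 5.1(ii) and 6.2(ii). □

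**Example 6.1** Let $n\ge3$. For $u\in\Delta_n$, the matrix $Q=\mathrm{Id}-eu^T-ue^T$ of [26, Example 4.1] has $\Omega(Q)=\{u\}$. Order $2$ suffices for exact lower bounds, but for almost every $u$, exact upper bounds need order $n$.

The roles are exchanged for $Q=aa^T$, where $a$ has entries of both signs. Here $\Omega(Q)=a^\perp\cap\Delta_n$. Order $2$ suffices for exact upper bounds, but for almost every such $a$, exact lower bounds need order $n$.

## 7 General Completely Positive Programs

Consider the problem

$$\inf\{\langle Q,X\rangle:\ \mathcal AX=b,\ X\in\mathcal C\}, \tag{11}$$

where $\mathcal A:\mathcal S\to\mathbb R^m$ is linear. Call the data $(\mathcal A,b,Q)$ *regular* if $b$ is an interior point of $\mathcal A(\mathcal C)$ and the value of (11) is finite. Call an outer approximation $\mathcal O$ *exact* if using it in place of $\mathcal C$ preserves that value. For regular data, conic duality shows that $\mathcal O$ is exact if and only if there is $y$ such that

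$$Q-\mathcal A^*y\in\mathcal O^*\quad\text{and}\quad b^Ty\text{ is the value of (11)}. \tag{12}$$

The dimension counts below are those behind the rank bounds and nondegeneracy theory of semidefinite programming [3, 25]. The same threshold occurs for the Burer–Monteiro method [11].

**Theorem 7.1** *Let $1\le k<n$ and $1\le m<n(n+1)/2$.*

*(i) Suppose that $k(k+1)/2>m$. For every $\mathcal A$, almost every $Q$, and every $b$ making the data regular, $\mathcal O^k_r$ is exact for large $r$.*

*(ii) Suppose that $k(k+1)/2\le m$. There is a nonempty open set of regular data with the following property. For every outer hierarchy of order $k$ and almost all data in this set, no member of the hierarchy is exact.*

**Proof.** (i) The matrices having a principal submatrix of nullity at least $k$ form a semialgebraic set of codimension $k(k+1)/2$. The sum of this set and the range of $\mathcal A^*$ therefore has measure zero. Let $Q$ lie outside the sum, and take $y$ as in (12) for $\mathcal O=\mathcal C$. All zero spaces of $Q-\mathcal A^*y$ have dimension less than $k$. Proposition 6.1 and (12) give exactness.

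(ii) Let $q$ be the largest integer such that $q<n$ and $q(q+1)/2\le m$. Then $q\ge k$, and

$$\binom{q+1}2\le m\le\binom{q+1}2+q(n-q)=\binom{n+1}2-\binom{n-q+1}2. \tag{13}$$

For $q=n-1$, the second inequality is our assumption on $m$. Otherwise, maximality of $q$ gives $m\le\binom{q+1}2+q$.

Let $\mathcal M$ be the set of tuples $(\mathcal A,X,M,y)$ with $y\in\mathbb R^m$ such that:

1. $X=UU^T$ for an entrywise positive $n\times q$ matrix $U$ of rank $q$, whose range we denote by $L$;
2. $M\succeq0$ and $\ker M=L$;
3. $\mathcal A$ is injective on the symmetric matrices with range in $L$;
4. $\mathcal A^*h$ vanishes on $L$ only for $h=0$.

By (13), conditions 3 and 4 hold for an open dense set of maps $\mathcal A$ for each $L$. Thus $\mathcal M$ is a nonempty open subset of a smooth bundle over the Grassmannian. The pair $(X,M)$ contributes

$$q(n-q)+\binom{q+1}2+\binom{n-q+1}2=\dim\mathcal S$$

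dimensions. Hence $\mathcal M$ has the same dimension as the space of data. Define

$$\Phi(\mathcal A,X,M,y):=(\mathcal A,\ \mathcal AX,\ M+\mathcal A^*y).$$

*The image of $\Phi$ is open.* If two tuples have the same image, then $\langle M-M',X-X'\rangle=0$. Hence $\langle M,X'\rangle+\langle M',X\rangle=0$, and the range of $X'$ lies in $L$. Condition 3 gives $X=X'$. Condition 4 then gives $y=y'$ and $M=M'$. So $\Phi$ is injective, and its image is open by invariance of domain.

*The image consists of regular data.* Since $X\in\mathcal C$, $M\in\mathcal C^*$, and $\langle M,X\rangle=0$, the value of (11) is $\langle Q,X\rangle=b^Ty$. Any copositive matrix orthogonal to $X$ has the columns of $U$ as zeros, so it vanishes on $L$ by (7). If $b$ were not interior to $\mathcal A(\mathcal C)$, some $h\ne0$ would satisfy $\mathcal A^*h\in\mathcal C^*$ and $\langle\mathcal A^*h,X\rangle=0$. This contradicts condition 4.

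*Exactness is exceptional.* Suppose that a member $\mathcal O_N$ of the hierarchy is exact, with multiplier $y'$ in (12). Then $Q-\mathcal A^*y'$ is copositive and orthogonal to $X$, so it vanishes on $L$. Condition 4 forces $y'=y$. Thus $M\in\mathcal O_N^*$, and $\operatorname{gap}(\mathcal O_N^*,L)=0$.

By Lemma 2.1 and Proposition 4.1, this confines $L$ to a null set. The corresponding tuples form a null set in $\mathcal M$, and their image under the smooth map $\Phi$ is null. □

## 8 Concluding Remarks

The failure of finite convergence away from the vertices, found in [26], has an avoidable part and an unavoidable part. The polyhedral cones $\mathcal O^1_r$ remove it on all rational instances. On almost every real instance without an optimal vertex, however, any given polyhedral hierarchy remains inexact. Blocks of order two are both necessary and sufficient for generic finite convergence of lower bounds, and each additional dimension of a generic optimal set raises the required order by one.

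The statements about inexactness apply to any countable family of cones of the given order. They therefore also cover adaptive methods that only generate cones with rational coefficients. The statements about rates require the hierarchy to be fixed in advance.

Two quantitative questions remain. The first is to find the optimal exponents in the polynomial regime, where our bounds are far apart. The second is to bound the first exact level of $(\mathcal O^k_r)$ in terms of the conditioning of the instance, since Proposition 3.1 uses compactness.
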